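# A Single Curve Determines the Critical Weight in the Weighted Hopfield Model

Claude

*Autonomous unpublished manuscript*

### Abstract

Karandashev, Kryzhanovsky and Litinskii found, within replica-symmetric theory, that a Hopfield network with weighted patterns recognizes exactly those patterns whose weights lie above a critical value. Their argument compares a family of curves, one for each pattern. We give a short proof for arbitrary weights. When one term is added to both sides of the saddle-point equation, the equations for all the patterns become $R(y)=r_k$ with the same continuous function $R$. The result then follows from the intermediate value theorem, and the critical weight is the infimum of $R$. As an independent complement, we prove without replicas that a critical weight also exists for the energy barriers around the patterns.

## Introduction

The Hopfield network [1] stores $M$ random patterns $\mathbf x^\mu\in\{-1,1\}^N$ in a Hebbian connection matrix. According to the replica calculation [2], it works as an associative memory up to $M\approx0.138N$ and then loses all the patterns at once. This catastrophe can be avoided by bounding the connections [3] or by writing the patterns with different intensities [4], [5]. In the second case the matrix is

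$$J_{ij}=(1-\delta_{ij})\sum_{\mu=1}^M r_\mu x_i^\mu x_j^\mu,\qquad r_1\ge r_2\ge\dots>0. \tag{1}$$

Karandashev, Kryzhanovsky and Litinskii [6] studied the saddle-point equations of this model for arbitrary weights. Their main result is that there is a critical weight $r_c$: the patterns above it are recognized, and the patterns below it are not.

To obtain this, they attach a function $F_k$ to the $k$-th pattern, locate its $k-1$ zeros, describe the arc beyond the last zero, and follow the top of this arc as $k$ grows. The shape of the arc and the decrease of its height are supported by plots for the weights $1/\mu$. The value $r_c$ is found by a search over $k$, and the existence of a general expression for it is left open.

Here no curves have to be compared. The equations for different patterns involve different sums only because the $k$-th sum omits the $k$-th term. In the right variable, this omitted term depends neither on $k$ nor on the weights. Restoring it leaves one curve for the whole network, and gives a formula for $r_c$.

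In Section II we state the problem and reduce it to one equation. In Section III we prove the theorem. These two sections contain the entire proof. In Section IV we use the formula to see when the memory survives overfilling. As in [6], these results concern the replica-symmetric equations, whose exactness for the random network is not claimed. For this reason we add Section V, which treats the random network directly.

Note that the equations for weighted patterns go back to [4], [5], and that our reduction to one variable is the one used in [6]. For a smooth profile of extensively many weights a single term of the sum is negligible, so the noise is the same for all patterns. This is familiar from [4], [5] and is emphasized in the recent paper of Lepre [7]. For arbitrary weights the omitted term may be the largest one. Our contribution is to keep it exactly.

## II. Main Equation and the Choice of Its Root

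**1. The problem.** We allow equal weights and any $2\le M\le\infty$, and assume

$$\|r\|^2=\sum_\mu r_\mu^2<\infty .$$

At zero temperature the replica-symmetric state associated with the $k$-th pattern is described by the system [5], [6]

$$m=\operatorname{erf}\frac{r_km}{\sqrt2\,\sigma},\qquad
\sigma^2=\frac1N\sum_{\mu\ne k}\frac{r_\mu^2}{(1-Cr_\mu)^2},\qquad
C=\frac1\sigma\sqrt{\frac2\pi}\,\exp\Big(-\frac{r_k^2m^2}{2\sigma^2}\Big). \tag{2}$$

Here $m$ is the overlap with the pattern, $\sigma^2$ is the variance of the noise, and $C$ is the susceptibility. The pattern is called *recognized* if (2) has a solution with $m,\sigma>0$ and $Cr_\mu<1$ for all $\mu\ne k$. In subsection 3 we check that this is exactly the criterion of [6].

Nothing is lost by our assumptions. A pattern of zero weight does not enter the matrix. If $\|r\|=\infty$, the noise is infinite and no pattern is recognized.

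**2. Reduction to one equation.** For $y>0$ let

$$\gamma(y)=\sqrt{\frac2\pi}\,e^{-y^2},\qquad
\varphi(y)=\frac{\sqrt\pi}{2}\,\frac{\operatorname{erf}y}{y}\,e^{y^2}=\int_0^1e^{y^2(1-t^2)}\,dt .$$

The function $\varphi$ increases from $1$ to $\infty$. The product $\gamma\varphi=\operatorname{erf}y/(\sqrt2\,y)$ decreases from $\sqrt{2/\pi}$ to $0$.

Put $y=r_km/(\sqrt2\,\sigma)$. The positive solutions of the first and third equations in (2) are precisely

$$m=\operatorname{erf}y,\qquad \sigma=r_k\gamma\varphi,\qquad C=\frac1{r_k\varphi},\qquad y>0 .$$

We multiply the second equation by $NC^2$. It follows that the $k$-th pattern is recognized if and only if, for some $y>0$,

$$\sum_{\mu\ne k}\Big(\frac{r_\mu}{r_k\varphi-r_\mu}\Big)^2=N\gamma^2,\qquad r_k\varphi>r_1 . \tag{3}$$

The inequality is the condition $Cr_\mu<1$, which holds automatically for $\mu=k$ because $\varphi>1$.

For the standard model, $r_\mu\equiv1$, Eq. (3) reads $(M-1)/N=\gamma^2(\varphi-1)^2$. The maximum of the right-hand side is the classical capacity $\alpha_c\approx0.138$.

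**3. The choice of the root.** In [6] the equation in (3) is written as $F_k(y)=1/N$, and only a root at or beyond the rightmost maximum of $F_k$ is accepted. Let us show that this rule gives the same recognized patterns.

In the variable $w=e^{-y^2}$ we have

$$\frac1{F_k}=\frac\pi2\sum_{\mu\ne k}r_\mu^2\Big(r_k\int_0^1w^{t^2}dt-r_\mu w\Big)^{-2}.$$

In the region $r_k\varphi>r_1$ every bracket is a positive, strictly concave function of $w$ that tends to $0$ as $w\to0$. Hence $1/F_k$ is strictly convex in $w$ and tends to infinity as $w\to 0$.

This region is a half-line in $y$. On it $F_k$ therefore has a single maximum, which is the rightmost one, and then decreases to zero. (If $r_k=r_1$, the maximum may be at the endpoint $y=0$. Otherwise $F_k$ vanishes at the left endpoint.) So if (3) has any solution, exactly one solution passes the rule of [6], namely the largest. Conversely, a root that passes the rule lies in the region and solves (3).

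## III. Critical Weight for Arbitrary Weights

For $z>r_1$ define

$$G(z)=\sum_{\mu=1}^M\Big(\frac{r_\mu}{z-r_\mu}\Big)^2,\qquad\text{so that}\qquad \frac{\|r\|^2}{z^2}<G(z)\le\frac{\|r\|^2}{(z-r_1)^2}. \tag{4}$$

The function $G$ is continuous and decreases strictly from $\infty$ to $0$, so it has a continuous inverse.

**Theorem 1.** *Let*

$$r_c=\inf_{y>0}R(y),\qquad R(y)=\frac1{\varphi(y)}\;G^{-1}\!\Big(N\gamma(y)^2+\frac1{(\varphi(y)-1)^2}\Big). \tag{5}$$

*Then $0<r_c\le r_1$. Every pattern with $r_k>r_c$ is recognized, and no pattern with $r_k<r_c$ is recognized. A pattern with $r_k=r_c$ is recognized if and only if the infimum is attained, which is always so when $r_c<r_1$.*

**Proof.** The term missing from the sum in (3) is

$$\Big(\frac{r_k}{r_k\varphi-r_k}\Big)^2=\frac1{(\varphi-1)^2}.$$

Adding it to both sides turns (3) into $G(r_k\varphi)=N\gamma^2+(\varphi-1)^{-2}$, that is,

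$$R(y)=r_k . \tag{6}$$

Thus a pattern is recognized if and only if its weight is a value of the continuous positive function $R$.

It remains to look at the two ends of the curve. As $y\to0$, the argument of $G^{-1}$ tends to infinity and $\varphi\to1$, so $R\to r_1$. As $y\to\infty$, the argument tends to zero, so $z=\varphi R\to\infty$. By (4),

$$R^2\Big(N\gamma^2\varphi^2+\frac{\varphi^2}{(\varphi-1)^2}\Big)=z^2G(z)\to\|r\|^2 .$$

The bracket tends to $1$, and hence $R\to\|r\|>r_1$.

These two limits show that $0<r_c\le r_1$, and that the infimum is attained if $r_c<r_1$. By the intermediate value theorem $R$ takes every value in $(r_c,\|r\|)$. This interval contains all the weights that exceed $r_c$. ∎

**Note.** The same curve gives the overlaps. The accepted root $y_k$ is the largest solution of (6). Since $R(\infty)>r_k$, it is also the largest $y$ with $R(y)\le r_k$. Consequently the overlap $m_k=\operatorname{erf}y_k$ increases with the weight. In [6] the name "critical weight" is given to the weight of the last recognized pattern. When the memory is not empty, this is the smallest $r_k\ge r_c$.

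## IV. Overfilling and Particular Distributions

**1. When the memory survives.** Let $s=\|r\|/\sqrt N$. At $z=\varphi R$, Eqs. (4) and (5) give $N\gamma^2<G(z)\le Ns^2/(z-r_1)^2$. Therefore

$$r_c<\frac{r_1}{\varphi(y)}+\frac{s}{\gamma(y)\varphi(y)}\qquad\text{for every }y>0 . \tag{7}$$

The number of patterns does not appear in this bound. Choosing the $y$ at which $\gamma^2(\varphi-1)^2=\alpha_c$, we obtain

$$\sum_\mu (r_\mu/r_1)^2\le\alpha_cN\quad\Longrightarrow\quad r_c<r_1 . \tag{8}$$

Under this condition the memory is not destroyed, however many patterns are written.

Some condition of this kind is necessary. Since $\gamma\varphi<\sqrt{2/\pi}$, Eq. (3) implies $\sum_{\mu\ne k}r_\mu^2<(2/\pi)Nr_k^2$. Hence no pattern is recognized once $\sum_{\mu\ge2}(r_\mu/r_1)^2\ge2N/\pi$, even if all the weights are distinct. The absence of catastrophic forgetting must be understood with this proviso, as the geometric example in [6] already indicates.

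**2. Infinite sequences of weights.** For $r_\mu=q^{\mu-1}$ and $M=\infty$, condition (8) holds whenever $N(1-q^2)\ge1/\alpha_c$.

For any fixed square-summable sequence, such as $r_\mu=1/\mu$, we may choose $y$ in (7) so that $\varphi(y)=\sqrt N$. Then $2y^2\sim\ln N$, and

$$r_c\le(1+o(1))\,\|r\|\sqrt{\frac{\ln N}{N}}\qquad(N\to\infty).$$

## V. A Critical Weight without Replicas

This section is independent of the preceding ones. Let $2\le M<\infty$, and let the coordinates of the patterns be independent uniform signs. Angular brackets denote the average over the patterns, and $s=\|r\|/\sqrt N$ as before. Up to an additive constant and a positive factor, the energy of a state $\mathbf S$ is

$$E(\mathbf S)=-\frac12\sum_\mu r_\mu m_\mu(\mathbf S)^2,\qquad m_\mu(\mathbf S)=\frac1N\sum_iS_ix_i^\mu .$$

We use the energy-barrier criterion of Newman [8]. Fix an integer $1\le n\le N/2$ and put $\delta=n/N$. Call the $k$-th pattern *protected* if $E(\mathbf S)>E(\mathbf x^k)$ for every $\mathbf S$ that differs from $\mathbf x^k$ in exactly $n$ coordinates. A descent by single flips from a protected pattern ends in a local minimum with overlap greater than $1-2\delta$.

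**Theorem 2.** *There is a number $r_*$, depending only on $N$, $n$ and the weights, with the following property. For each $k$ with $r_k\ne r_*$, except on an event of probability at most*

$$\frac{4s(r_1+s)}{\delta(1-\delta)\sqrt N\,(r_k-r_*)^2},$$

*the $k$-th pattern is protected if $r_k>r_*$ and is not protected if $r_k<r_*$.*

For fixed $\delta$ and $s=O(r_1)$, the transition thus has width $O(r_1N^{-1/4})$. The criterion is different from that of Section II, and we do not assert that $r_*=r_c$.

**Proof.** *The barrier.* Put $\xi_i^\mu=x_i^\mu x_i^k$. For $\mu\neq k$ these are independent uniform signs. For a set $A$ of $n$ sites, let $u_\mu$ and $v_\mu$ be the means of $\xi_i^\mu$ over $A$ and over its complement. Flipping $A$ changes $m_\mu$ from $\delta u_\mu+(1-\delta)v_\mu$ to $-\delta u_\mu+(1-\delta)v_\mu$. So it changes the energy by $2\delta(1-\delta)\sum_\mu r_\mu u_\mu v_\mu$. Since $u_k=v_k=1$, the pattern is protected if and only if

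$$r_k>\rho_k:=\max_{|A|=n}\Big(-\sum_{\mu\ne k}r_\mu u_\mu v_\mu\Big).$$

*The mean.* The number $a_k=\langle\rho_k\rangle$ is a symmetric function of the weights $(r_\mu)_{\mu\ne k}$, and this function is the same for all $k$. It is convex in each weight. For fixed $A$ we have $\langle u_\mu v_\mu\rangle=0$, so by Jensen's inequality it is smallest when that weight is zero. It is therefore nondecreasing in each weight.

Passing from $k$ to $k+1$ replaces the argument $r_{k+1}$ by $r_k$. Hence $a_1\le a_2\le\dots$, while $r_1\ge r_2\ge\dots$. It follows that $\min(a_j,r_j)\le\max(a_k,r_k)$ for all $j,k$. Thus

$$r_*=\max_j\min(a_j,r_j)$$

lies between $a_k$ and $r_k$ for every $k$. The conclusion can then fail only if $|\rho_k-a_k|\ge|r_k-r_*|$. By Chebyshev's inequality it suffices to bound the variance of $\rho_k$.

*The variance.* For a function $f$ of independent uniform signs, the Efron–Stein inequality [9, Theorem 3.1] states that

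$$\operatorname{Var}f\le\frac12\sum_b\big\langle(f-f^{(b)})_+^2\big\rangle,$$

where $f^{(b)}$ is obtained by reversing the $b$-th sign. As is usual for maxima [9], we estimate the differences at a maximizing set $A$. Reversing $\xi_i^\mu$ lowers $\rho_k$ by at most $2r_\mu|v_\mu|/n$ if $i\in A$, and by at most $2r_\mu|u_\mu|/(N-n)$ otherwise.

Let $Q_{il}=\sum_{\mu\ne k}r_\mu^2\xi_i^\mu\xi_l^\mu$, and let $\|Q\|$ be the operator norm of this matrix. Evaluating its quadratic form on the indicators of $A$ and of the complement gives

$$\sum_{\mu\ne k}r_\mu^2u_\mu^2\le\frac{\|Q\|}n,\qquad \sum_{\mu\ne k}r_\mu^2v_\mu^2\le\frac{\|Q\|}{N-n}.$$

Consequently

$$\operatorname{Var}\rho_k\le2\Big\langle\sum_{\mu\ne k}r_\mu^2\Big(\frac{v_\mu^2}{n}+\frac{u_\mu^2}{N-n}\Big)\Big\rangle\le\frac{4\langle\|Q\|\rangle}{N^2\delta(1-\delta)} .$$

The diagonal entries of $Q$ are at most $Ns^2$. Each off-diagonal entry has mean square at most $\sum_\mu r_\mu^4\le Nr_1^2s^2$. Bounding the off-diagonal part by its Frobenius norm, we get

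$$\langle\|Q\|\rangle\le Ns^2+N^{3/2}r_1s\le N^{3/2}s(r_1+s).$$

This gives the required estimate. ∎

## Conclusions

The saddle-point equations for all the patterns of a weighted Hopfield network describe the intersections of one curve $R(y)$ with the levels $r_k$. The critical weight of [6] exists because the range of a continuous function on a half-line is an interval. The lower end of this interval is given by (5) for any distribution of the weights, so a single one-dimensional minimization replaces the search over the patterns.

The existence of a threshold is not peculiar to the replica-symmetric approximation, since the energy barriers of the random network have one as well. Locating rigorously the exact retrieval threshold of that network is a separate problem, which we have not addressed.

## References

[1] J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

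[2] D. J. Amit, H. Gutfreund and H. Sompolinsky, Statistical mechanics of neural networks near saturation, Ann. Phys. **173**, 30 (1987).

[3] G. Parisi, A memory which forgets, J. Phys. A **19**, L617 (1986).

[4] M. Mézard, J.-P. Nadal and G. Toulouse, Solvable models of working memories, J. Physique **47**, 1457 (1986).

[5] J. L. van Hemmen and V. A. Zagrebnov, Storing extensively many weighted patterns in a saturated neural network, J. Phys. A **20**, 3989 (1987).

[6] I. Karandashev, B. Kryzhanovsky and L. Litinskii, Weighted patterns as a tool for improving the Hopfield model, arXiv:1205.0908 (2012).

[7] A. Lepre, Thermodynamics of forgetting in a bounded Hopfield network, arXiv:2611.08258 (2026).

[8] C. M. Newman, Memory capacity in neural network models: rigorous lower bounds, Neural Networks **1**, 223 (1988).

[9] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press (2013).
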